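\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\KL}{KL}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A sharp threshold for majority voting\\in multi-layer block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to estimate the classes of a multi-graph stochastic block model (SBM) is to cluster each layer, align the labels, and take a majority vote.
Han, Xu and Airoldi observed in simulations that the vote does not improve with more layers when each layer is below the detectability limit.
We prove that this limit is the exact threshold in the sparse symmetric model with any fixed number of classes.
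Below it, the vote stays at chance level \emph{for any number of layers}, whatever algorithm is used on the layers, provided it treats nodes symmetrically and returns clusters of nearly equal size.
This happens even when the partitions being combined determine the classes exactly.
Above the limit, a vote over $O(\log N)$ layers can recover all $N$ labels.
The proof rests on a new result for a single network: everywhere below the detectability limit, the best estimator exceeds chance accuracy by only $O(N^{-1/2})$, the same order as a random guess.
\end{abstract}

\section{Introduction}

Many data sets consist of several networks on one set of nodes, such as snapshots of a dynamic network or different types of relations between the same people.
The \emph{multi-graph stochastic block model} \citep{holland} describes such data by one set of node classes and a separate matrix of connection probabilities for each layer.
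The appeal of the model is that layers which are too weak to be useful alone can reveal the classes together.

\citet{han} gave conditions under which spectral clustering on the mean graph and maximum likelihood achieve this as the number of layers $T$ grows.
They also tried the most obvious method: cluster each layer, match its labels to the running majority with the Hungarian algorithm, and vote.
One would expect the errors to average out, but in their experiment the accuracy did not improve with $T$.
They attributed this to their layers being below the single-layer detectability limit, and reported that the vote does improve above the limit.
This observation was left without proof.

It does not follow from the definition of the limit.
Below the limit a single partition has vanishing correlation with the classes, but the correlation need not be zero, and infinitely many such partitions can determine the classes exactly (Remark~\ref{rem:info}).
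The question is whether the vote amplifies this small correlation.

In this paper we show that it does not, and that the detectability limit is the threshold between chance accuracy and exact recovery (Section~\ref{sec:vote}).
The negative part has two ingredients.
First we find the exact order, $N^{-1/2}$, of the best possible advantage over chance in one undetectable layer (Section~\ref{sec:single}).
Then we show that a vote over partitions of this quality \emph{freezes} (Section~\ref{sec:freeze}).
Aligning a partition with the current majority pulls each node toward the label it already has, and after order $N$ layers this pull locks in a partition unrelated to the classes.

\section{Related work}

The detectability limit of the sparse SBM was predicted by \citet{decelle}.
For two classes it was established by \citet{mns15,mns18} and \citet{massoulie}.
For more classes, \citet{abbe} proved that recovery is possible above the Kesten--Stigum bound, and \citet{banks} bounded the information-theoretic limit.
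\citet{mss} showed that the model is contiguous to an Erd\H{o}s--R\'enyi graph everywhere below the limit, and that posterior samples there have overlap $o(1)$.

Quantitative results concern the $N\times N$ matrix recording which nodes share a class.
Below the Kesten--Stigum bound, \citet{sohn} bound the correlation of low-degree polynomials with its entries by $O(N^{-1/2})$.
\citet{ding} obtain $N^{-0.49}$ for efficient algorithms under the low-degree conjecture.
For a partition, this matrix correlation is of the order of the \emph{square} of the advantage over chance, so such bounds correspond to an advantage of about $N^{-1/4}$.
We need, and prove, $N^{-1/2}$ for all estimators.
The closest results known to us are the bounds on the covariance matrix of the high-temperature Sherrington--Kirkpatrick model by \citet{elalaoui} and \citet{brennecke}.
That model is dense, with two spin values and Gaussian couplings.
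Covariance bounds for spin glasses on sparse graphs have also been developed for sampling \citep{efthymiou}.

For multi-graphs, the limits of methods that use the layers jointly have been studied by \citet{chen} and \citet{lei}, among others.
\citet{paul} found numerically that methods which process layers separately do poorly in sparse networks.
Voting after relabeling is a standard tool for cluster ensembles \citep{dimitriadou}, and sufficient conditions for its success are given by \citet{topchy}, \citet{jain} and \citet{mukherjee}.
We are not aware of an earlier threshold theorem for it in a block model.

We borrow several techniques.
The expansion of correlations into paths and cycles follows \citet{alr} and \citet{brennecke}, and truncation by the posterior overlap is used by \citet{mss}.
Lemma~\ref{lem:boost} combines the blowing-up idea of \citet{agk} with held-out edges and star counts, as in \citet{hopkins}.
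Our chaining step is in the spirit of \citet{rv}, and relative entropy is an established tool for interacting particles \citep{jabin}.

\section{Multi-graph stochastic block model and majority voting}

Fix the number of classes $K\ge2$.
The labels $c_1,\dots,c_N$ are independent and uniform on $[K]=\{1,\dots,K\}$.
Given $c$, the edges $G^t_{ij}$, $i<j$, $t\ge1$, are independent Bernoulli variables with means $P^t_{c_ic_j}$, where
\[
P^t_{kl}=\frac{d_t}{N}\bigl(1+\theta_t\,\phi(k,l)\bigr),\qquad \phi(k,l)=K\one\{k=l\}-1 .
\]
Here $d_t>0$ is the average degree and $\theta_t\in(-\frac1{K-1},1)\setminus\{0\}$.
We call $(d_t,\theta_t)$ the \emph{type} of layer $t$.
Types may vary arbitrarily with $t$ within a finite set that does not depend on $N$.

Let $n_k$ be the size of class $k$.
We call $c$ \emph{typical} if $|n_k-N/K|\le N^{0.6}$ for all $k$; this fails with probability at most $2K\exp(-2N^{0.2})$.
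For a labeling $x\in[K]^N$ define
\[
Y_{kb}(x)=\#\{i:c_i=k,\ x_i=b\},\qquad \acc(x)=\max_\sigma\frac1N\sum_k Y_{k,\sigma(k)}(x),
\]
where $\sigma$ ranges over permutations of $[K]$. The accuracy is always at least $1/K$.

Let $\psi_1,\dots,\psi_K\in\R^{K-1}$ be the vertices of a regular simplex with $\langle\psi_k,\psi_l\rangle=\phi(k,l)$.
The vector $u_c(S)=N^{-1}\sum_{i\in S}\psi_{c_i}$ measures how unevenly a set $S$ of nodes meets the classes.
For one layer $G$ of type $(d,\theta)$ put
\[
\Omega_N(d,\theta)=\max_{S(\cdot)}E|u_c(S(G))|^2,\qquad d_*(\theta)=\sup\{d:\Omega_N(d,\theta)\to0\},
\]
where the maximum is over all maps from graphs to sets of nodes.
Deleting edges at random shows that $\Omega_N$ is nondecreasing in $d$.
The number $d_*(\theta)$ is the \emph{detectability limit}, also called the weak recovery threshold.
The only fact about it that our proofs use is the theorem of \citet{abbe} that $\liminf_N\Omega_N(d,\theta)>0$ when $d\theta^2>1$.
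Thus $d_*(\theta)\le\theta^{-2}$. Equality holds for $K=2$ \citep{mns15}.

A single-layer algorithm is a randomized map from graphs to labelings $x\in[K]^N$.
It may know the type of the layer and use unlimited computation.
We call it \emph{admissible} if
\begin{itemize}
\item permuting the nodes of the input permutes the law of the output in the same way, and
\item when it is applied to a layer, $E\sum_b(\#\{i:x_i=b\}-N/K)^2=O(N)$.
\end{itemize}
Any algorithm has the first property if the nodes are shuffled before it is run.
The second holds for posterior sampling, and for spectral, likelihood or modularity methods constrained to return clusters of equal size.

Let $x^t$ be the output on layer $t$, computed with fresh randomness.
The \emph{majority vote} $z^1,z^2,\dots$ of \citet{han} is defined as follows.
\begin{enumerate}
\item Choose a permutation $\sigma_t$ that maximizes $\#\{i:\sigma_t(x^t_i)=z^{t-1}_i\}$, breaking ties uniformly at random. Node $i$ receives the vote $y^t_i=\sigma_t(x^t_i)$.
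\item Let $z_i^t$ be the most frequent label among $y_i^1,\dots,y_i^t$. In a tie the node keeps its current label.
\end{enumerate}
We start from a uniformly random $z^0\in[K]^N$, which carries no vote and only serves to name the clusters of the first layer.

Throughout, $C$ denotes a constant that does not depend on $N$ or $T$ and may change from line to line, $|\cdot|$ is the Euclidean norm, and $N$ is sufficiently large.

\section{The threshold for majority voting}

\subsection{Consistency of majority voting}
\label{sec:vote}

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item[(a)] Assume every type satisfies $d<d_*(\theta)$. Then for every admissible algorithm, as $N\to\infty$,
\[
\sup_{T\ge1}E\acc(z^T)\to\frac1K\qquad\text{and}\qquad E\Bigl[\limsup_{T\to\infty}\acc(z^T)\Bigr]\to\frac1K .
\]
\item[(b)] Assume all layers have one type, with $d>d_*(\theta)$. Then there are an admissible algorithm and a constant $C$ such that
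\[
P\bigl(\acc(z^T)=1\text{ for all }T\ge C\log N\bigr)\to1
\]
along an infinite sequence of $N$. If $d\theta^2>1$, this holds along all $N$.
\end{enumerate}
\end{theorem}

For two classes the vote therefore gives exact recovery if $d\theta^2>1$ and chance accuracy if $d\theta^2<1$.
The subsequence in (b) appears only because the definition of $d_*$ guarantees no more for a single layer.

Part (a) combines Theorems~\ref{thm:single} and~\ref{thm:freeze} below.
Part (b) uses the following lemma, which turns an estimator that rarely succeeds into one that almost always succeeds and treats all classes alike.
Read in the other direction, it shows that success is extremely rare below the limit, which we need for Theorem~\ref{thm:single}.

\begin{lemma}
\label{lem:boost}
Let $\delta>0$. Suppose that for infinitely many $N$ some map $S$ satisfies
$P(|u_c(S(G))|\ge\delta)\ge\exp(-\log^5N)$ for a layer of type $(d,\theta)$.
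Then for every $d'>d$ there are $\rho>0$ and an admissible algorithm for type $(d',\theta)$ with the following property.
Along these $N$, uniformly over typical $c$, with conditional probability $1-o(1)$ its output satisfies, after a permutation of its labels,
\begin{equation}
\label{eq:good}
Y_{kb}(x)/N=K^{-2}\bigl(1+\rho\,\phi(k,b)\bigr)+o(1)\qquad\text{for all }k,b .
\end{equation}
\end{lemma}

Lemma~\ref{lem:boost} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\begin{remark}
\label{rem:info}
The failure in (a) is not a lack of information.
Take layers of any one type.
Give the two ends of each isolated edge a common uniform label, and give all other nodes independent uniform labels.
This algorithm is admissible, and for typical $c$ and $i\neq j$,
\[
P(x_i=x_j\mid c)=\frac1K+\frac{K-1}{K}\cdot\frac dN\bigl(1+\theta\phi(c_i,c_j)\bigr)\bigl(e^{-2d}+o(1)\bigr).
\]
For large fixed $N$, counting how often two nodes share a cluster therefore recovers the classes almost surely as $T\to\infty$.
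When $d<d_*(\theta)$, the majority vote over the same partitions stays at chance level.
\end{remark}

\begin{remark}
The experiment of \citet{han} has $K=4$, $d\approx8.1$ and $d\theta^2\approx0.25$.
\citet{banks} show that $d_*\theta^2\ge2\log(K-1)/(K-1)\approx0.73$, so this type lies in the range of (a).
Their base algorithms do not constrain the cluster sizes, so the theorem applies to size-constrained versions of them.
\end{remark}

\subsection{Accuracy from a single layer}
\label{sec:single}

For one layer $G$, define the posterior correlation matrix
\[
\Sigma=E[\Phi(c)\mid G],\qquad \Phi(c)_{ij}=\phi(c_i,c_j)/(K-1).
\]
For $m\ge1$ let $\mathcal S_m=\{x\in\R^N:|x|^2\le N,\ \max_i|x_i|\le m\}$, and let
\[
\|X\|_{[m]}=N^{-1}\sup_{x,y\in\mathcal S_m}x^\top Xy .
\]
The set $\mathcal S_1$ is the cube $[-1,1]^N$, and $m=\sqrt N$ gives the operator norm.
All these norms are at most the Frobenius norm $\|X\|_F$.

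\begin{theorem}
\label{thm:single}
Let $d<d_*(\theta)$. For every $\eta>0$ there is $C$ such that $E\|\Sigma\|_{[m]}\le Cm^\eta$ for all $m\ge1$.
In particular $\Omega_N(d,\theta)\le C/N$, and every estimator $\hat c(G)$ satisfies
\[
E\acc(\hat c)\le\frac1K+\frac{C}{\sqrt N}.
\]
\end{theorem}

The order is optimal, since a uniformly random labeling gains order $N^{-1/2}$ from the maximum over $\sigma$.
Thus, as $d$ crosses $d_*$, the best advantage jumps from order $N^{-1/2}$ to order one, and no range of $d$ has an intermediate rate.
The theorem also bounds the expected operator norm of $\Sigma$ by $N^{o(1)}$.

The idea is to replace $\Sigma$ by a sum over paths.
Let $Q$ be the Erd\H{o}s--R\'enyi law with edge probability $d/N$.
For a pair $e=\{i,j\}$ write $\phi_e=\phi(c_i,c_j)$.
The likelihood ratio of the layer given $c$ with respect to $Q$ is
\[
L_c=\prod_e(1+w_e\phi_e),\qquad w_e=\theta\,\frac{G_e-d/N}{1-d/N}.
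\]
Let $n=\lceil\log^2N\rceil$, and let $L_c^\flat$ be the part of this product of degree at most $n$ in $w$.
With $E_c$ denoting the average over the prior, put $L^\flat=E_cL_c^\flat$ and $M^\flat=E_c[\Phi(c)L_c^\flat]$.
Let $(W_\ell)_{uv}$ be the sum of $\prod_{e\in\pi}w_e$ over self-avoiding paths $\pi$ of length $\ell$ from $u$ to $v$ in the complete graph.
Let $W=\sum_{\ell=0}^nW_\ell$, where $W_0=I$.
The next three lemmas assume $d<d_*(\theta)$.

\begin{lemma}
\label{lem:high}
For every $f:[K]^N\to[0,1]$ we have $E_Q\bigl|E_c[f(c)(L_c-L_c^\flat)]\bigr|\le N^{-3}$.
\end{lemma}

\begin{lemma}
\label{lem:low}
$E_Q(L^\flat)^2\le C$ and $E_Q\|M^\flat-L^\flat W\|_F^2\le C$.
\end{lemma}

\begin{lemma}
\label{lem:paths}
For every $\eta>0$ there is $C$ such that $(E_Q\|W\|_{[m]}^2)^{1/2}\le Cm^\eta$ for all $m\ge1$.
\end{lemma}

Lemma~\ref{lem:high} lets us reach $d_*$ without knowing its value.
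The difficulty in Lemma~\ref{lem:paths} is that we may lose neither a factor $\log N$ overall nor a constant factor per edge of a path.
We cut each path at its middle edge and use chaining to show that only one of the two halves pays for the supremum over $x$ and $y$.
The proofs are in Appendix~\ref{app:single}.

\subsection{Freezing of the vote}
\label{sec:freeze}

The second ingredient does not involve graphs.

\begin{theorem}
\label{thm:freeze}
Fix $B$. For each $N$ let $c$ be a fixed typical labeling, and let $x^1,x^2,\dots$ be independent random labelings.
Assume the law of each $x^t$ is invariant under node permutations that preserve $c$, and that
\begin{equation}
\label{eq:B}
E\sum_{k,b}\bigl(Y_{kb}(x^t)-n_k/K\bigr)^2\le BN .
\end{equation}
Then $\sup_TE\acc(z^T)\to1/K$.
Moreover, for every $\varepsilon>0$ there is $\tau$ such that, for large $N$, the expected fraction of nodes that ever change label after time $\tau N$ is at most $\varepsilon$.
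Consequently $E[\limsup_T\acc(z^T)]\to1/K$.
\end{theorem}

Given a labeling $z$, call $\{i:z_i=a,\ c_i=k\}$ a \emph{cell} and let $n_{ak}$ be its size. Put
\[
\pi_{ak}=n_{ak}/n_k,\qquad \mu(z)^2=\sum_{a,k}(\pi_{ak}-1/K)^2,
\]
so that $\acc(z)\le1/K+\mu(z)$.
The first lemma describes one step of the vote under the assumptions of the theorem.

\begin{lemma}
\label{lem:drift}
There is $\alpha>0$, depending only on $K$, for which the following holds with
$q_a(l)=1/K+\alpha\,\phi(a,l)/\sqrt N$.
Condition on $z^{t-1}=z$, and let $p_i\in\R^K$ be the law of $y_i^t$. Uniformly in $t$ and $z$:
\begin{enumerate}
\item[(i)] if $\mu(z)\le1/(2K)$, then $\sqrt N\max_i|p_i-q_{z_i}|\le C\mu(z)+o(1)$;
\item[(ii)] the empirical law $f$ of $y^t$ on a cell of size $\nu\ge1$ has $E\sum_l(f(l)-1/K)^2\le C/\nu$;
\item[(iii)] $\sum_i|p_i-q_{z_i}|^2\le C\mu(z)^2+o(1)$.
\end{enumerate}
\end{lemma}

So alignment pulls a node toward its current label with strength $N^{-1/2}$, while the pull toward its true class is only $O(\mu N^{-1/2})+o(N^{-1/2})$.
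Define the \emph{reference chain} to be a single node that starts with a uniform label, draws its next vote from $q_a$ when its label is $a$, and follows the majority rule.
It does not depend on $c$.

\begin{lemma}
\label{lem:early}
For every fixed integer $\tau$, $\max_{T\le\tau N}E\mu(z^T)^2\to0$.
Also, the total variation distance between the history of a uniformly chosen node up to time $\tau N$ and that of the reference chain tends to $0$.
\end{lemma}

For large $\tau$, the reference chain is likely to have built a lead that it never loses.
The proofs of both lemmas and of Theorem~\ref{thm:freeze} are in Appendix~\ref{app:freeze}.

\begin{remark}
The constant in Lemma~\ref{lem:drift} grows with $B$ and enters a Gronwall inequality.
This is why we need the exact order in Theorem~\ref{thm:single}.
An advantage of $N^{-1/4}$ would correspond to $B$ of order $\sqrt N$.
\end{remark}

\section{Discussion}

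We have shown that adding layers does not move the threshold for majority voting.
The vote can turn weak recovery into exact recovery, but it cannot create weak recovery where a single layer has none.
The cause is the alignment step, which feeds the current estimate back into every new vote.
When individual layers may be undetectable, one should pool the layers or use summaries that need no alignment.

Several questions remain.
We do not treat $d=d_*$, unequal class probabilities, or algorithms whose cluster sizes differ by more than order $\sqrt N$.
Theorem~\ref{thm:main}(a) gives no rate of convergence.
The algorithm in Theorem~\ref{thm:main}(b) does not run in polynomial time, which is expected to be unavoidable when $d_*<d<\theta^{-2}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Fix a typical $c$; all estimates are uniform in $c$.
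Put $d_1=(d'-d)/2$, and assign each observed edge independently to one of three graphs $G,G_1,G_2$ with probabilities proportional to $d,d_1,d_1$.
For one pair of nodes, the $\chi^2$ divergence of the three indicators from independent ones with the same means is $O(N^{-2})$.
The divergence over all pairs is therefore bounded.
So an event of probability $o(1)$ for three independent layers has probability $o(1)$ here, and we may treat $G,G_1,G_2$ as independent.

\emph{Step 1: a short list.}
Let $\varepsilon=\exp(-2\log^5N)$.
The class sizes and $u_c(S)$ together take at most $(N+1)^{2K}$ values.
Hence there are a typical size vector and a vector $v$ with $|v|\ge\delta$ such that, given these sizes, $u_c(S(G))=v$ with probability at least $2\varepsilon$.
Call a labeling $c^\circ$ with these sizes \emph{favorable} if the set $\mathcal A=\{G:u_{c^\circ}(S(G))=v\}$ has probability at least $\varepsilon$ given $c^\circ$.
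At least a fraction $\varepsilon$ of the labelings with these sizes are favorable.

For favorable $c^\circ$, let $D$ be the number of edge changes needed to move $G$ into $\mathcal A$.
Its edge-exposure martingale has increments bounded by $1$ and total conditional variance $O(N)$.
If $ED>N^{0.6}$, the martingale Bernstein inequality \citep{freedman} would give $P(D=0)\le\exp(-N^{0.2}/C)<\varepsilon$.
So $ED\le N^{0.6}$.

Draw $\lceil e^{\sqrt N}\rceil$ uniform node permutations $\tau$.
Form the list of all sets $\tau^{-1}S(\tau\tilde G)$, where $\tilde G$ is within $N^{0.7}$ edge changes of $G$.
It has $e^{o(N)}$ members.
Let $\sigma$ be a permutation of $[K]$, acting on $\R^{K-1}$ by $\psi_k\mapsto\psi_{\sigma(k)}$.
Changing $O(N^{0.6})$ labels of $\sigma^{-1}\circ c$ gives a labeling $\tilde c$ with the sizes chosen above.
The graphs under $c$ and $\tilde c$ can be coupled to differ in $O(N^{0.6})$ edges on average.
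With probability $1-o(1)$, one of the drawn $\tau$ makes $\tau\tilde c$ favorable.
By Markov's inequality, with probability $1-o(1)$ the list contains, for every $\sigma$, a set with $u_c=\sigma v+o(1)$.

\emph{Step 2: a basis.}
For any sets $S,S'$,
\[
N^{-1}E[\one_S^\top G_1\one_{S'}]=d_1\bigl(|S||S'|/N^2+\theta\langle u_c(S),u_c(S')\rangle\bigr)+O(1/N).
\]
Deviations of fixed size from this mean have probability exponentially small in $N$.
So $G_1$ estimates the inner products for all pairs in the list with uniform error $o(1)$.
Select $S_1,\dots,S_{K-1}$ from the list to maximize the estimated Gram determinant.
The average of $(\sigma v)(\sigma v)^\top$ over $\sigma$ is $|v|^2I/(K-1)$.
By the Cauchy--Binet formula, some $K-1$ of the vectors $\sigma v$ therefore have Gram determinant bounded below in terms of $\delta$ and $K$.
Hence, with probability $1-o(1)$, the matrix $U$ with rows $u_c(S_r)$ has bounded inverse.

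\emph{Step 3: the class means.}
Let $f_i=(\one\{i\in S_r\}-|S_r|/N)_{r\le K-1}$, so that $\sum_if_i=0$.
The mean of $f_i$ over class $k$ is $g_k+o(1)$, where $g_k=U\psi_k$.
Also $\sum_jE[(G_2)_{ij}]f_j=d_1\theta g_{c_i}+o(1)$.
For $1\le s\le K$, given $G$, $G_1$ and the list, the tensor
\[
\frac1N\sum_i\ \sum_{j_1,\dots,j_s\text{ distinct}}(G_2)_{ij_1}\cdots(G_2)_{ij_s}\,f_{j_1}\otimes\cdots\otimes f_{j_s}
\]
thus has mean $(d_1\theta)^sK^{-1}\sum_kg_k^{\otimes s}+o(1)$.
Its entries have variance $O(1/N)$, because only stars sharing an edge are correlated and the expected number of such pairs in $G_2$ is $O(N)$.
Power sums of orders $1,\dots,K$ determine a multiset of $K$ vectors, by Newton's identities applied to linear projections.
By compactness they do so continuously on bounded sets.
We obtain estimates $\hat g_k=g_{\sigma(k)}+o(1)$ for some $\sigma$.

\emph{Step 4: rounding.}
Since $\sum_k\psi_k\psi_k^\top=KI$, the matrix $\hat U=K^{-1}\sum_k\hat g_k\psi_k^\top$ equals $U\sigma+o(1)$.
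The vectors $\hat U^{-1}f_i$ are therefore bounded, and their mean over class $k$ is $\psi_{\sigma^{-1}(k)}+o(1)$.
Independently for each node, set $x_i=b$ with probability $(1+\rho\langle\hat U^{-1}f_i,\psi_b\rangle)/K$, where $\rho>0$ is a small constant.
If these numbers are undefined or any is negative, use uniform labels for all nodes.
The law of large numbers gives \eqref{eq:good}.
In all cases each cluster size has conditional mean $N/K$ and variance at most $N$.
Shuffling the nodes beforehand makes the algorithm admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $S_b$ be cluster $b$ of an output $x$. Then
\begin{equation}
\label{eq:table}
K\sum_k\bigl(Y_{kb}(x)-|S_b|/K\bigr)^2=N^2|u_c(S_b)|^2 .
\end{equation}
By Theorem~\ref{thm:single}, this has mean $O(N)$.
So do $(|S_b|-N/K)^2$ and $(n_k-N/K)^2$.
Hence the left side of \eqref{eq:B}, computed given $c$, has mean $O(N)$ for each type.
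There are finitely many types, so with probability at least $1-C/B-o(1)$ the labeling $c$ is typical and \eqref{eq:B} holds for all $t$.
Given $c$, the outputs are independent and have the required invariance.
Theorem~\ref{thm:freeze} holds for every sequence of such $c$, and hence uniformly over them.
Let $N\to\infty$ and then $B\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $d_0\in(d_*,d)$, with $d_0\theta^2>1$ if $d\theta^2>1$.
Then $\Omega_N(d_0,\theta)$ is bounded below along an infinite sequence of $N$, and along all large $N$ in the second case.
Since $u_c$ is bounded, Lemma~\ref{lem:boost} provides an algorithm for type $(d,\theta)$.

Fix a typical $c$.
Call a layer \emph{good} if \eqref{eq:good} holds, and let $\tilde x^t$ be its output with the labels permuted as in \eqref{eq:good}.
Layers are bad independently, with probability $\varepsilon_N\to0$.
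Name the labels of the vote so that $y^1=\tilde x^1$.
We show that, with high probability, every good layer has $y^t=\tilde x^t$.

Fix $t_0$. With probability $1-o(1)$ the first $t_0$ layers are good.
By independence and exchangeability within classes, the empirical law of $(c_i,\tilde x_i^1,\dots,\tilde x_i^{t_0})$ converges in probability.
The limit is a uniform class $k$ with conditionally independent votes of law $(1+\rho\phi(k,\cdot))/K$.
The majority of $t\ge1$ such votes is a most likely class, so by symmetry it has conditional law $(1+\rho_t\phi(k,\cdot))/K$ with $\rho_t\ge\rho$.
Inductively, for $2\le t\le t_0$, the joint frequencies of $z^{t-1}$ and $\tilde x^t$ are $K^{-2}(1+\rho\rho_{t-1}\phi)+o(1)$.
The identity is then the unique best matching.

For later times, note that with probability at least $1-\sum_{t\ge1}2^t\varepsilon_N^{\rho t/4}=1-o(1)$, at most $\rho t/4$ of the first $t$ layers are bad, for every $t$.
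Call node $i$ \emph{safe at time $t$} if, among the values $\tilde x_i^s$ from good layers $s\le t$, the label $c_i$ leads every other label by more than $\rho t/2$.
Each layer adds $\rho+o(1)$ to each expected lead.
By Hoeffding's inequality, a node is unsafe at time $t$ with probability at most $Ke^{-t/C}$.
So, with probability arbitrarily close to $1$ when $t_0$ is large, all but $\rho N/(2K)$ nodes are safe at all times $t\ge t_0$.

On these events, suppose the good layers up to time $t\ge t_0$ are correctly aligned.
Then safe nodes have $z^t_i=c_i$.
By \eqref{eq:good}, the correct matching of a good layer with $c$ beats every other by at least $2\rho N/K-o(N)$.
Replacing $c$ by $z^t$ reduces this gap by at most $\rho N/K$.
So layer $t+1$, if good, is also correctly aligned, which completes the induction.
Finally, a union bound shows that with probability $1-o(1)$ all nodes are safe at all times $t\ge C\log N$.
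\end{proof}

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

We start with three preliminary facts.
First, for every $\delta>0$, all large $N$, and every possibly randomized map $S$,
\begin{equation}
\label{eq:tail}
P\bigl(|u_c(S(G))|\ge\delta\bigr)\le\exp(-\log^5N).
\end{equation}
Otherwise Lemma~\ref{lem:boost} would contradict $\Omega_N(d',\theta)\to0$ for $d'\in(d,d_*)$.

Second, since $d\theta^2<1$ and $|\theta|<1$, we can fix $\lambda\in(0,1)$ with $\lambda^2>\max(d,1)\theta^2$.
Put $\kappa=\max(1,2d)$.
Under $Q$ the $w_e$ are independent, $|w_e|\le1$, and
\begin{equation}
\label{eq:w}
Ew_e=0,\qquad E|w_e|\le\kappa/N,\qquad E|w_e|^s\le\lambda^s/N\quad(s\ge2).
\end{equation}

Third, we count graphs. Fix $r\ge1$.
Let $\mathcal H(h,g)$ be the set of connected graphs with vertices in $[N]$, $h$ edges and cycle rank $g$, together with a list of $r$ marked vertices that includes every leaf.
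Marks may coincide.
Choose a spanning tree and also mark the $2g$ ends of the other edges.
Every leaf of the tree is now marked.
So the tree can be built from the first mark by attaching one path, possibly of length zero, for each further mark.
There are at most $(h+1)^2$ choices for the attachment point and length of a path, and there are $h+1-g$ vertices.
Hence $|\mathcal H(h,g)|\le(h+1)^{2r+4g}N^{h+1-g}$.
For fixed $A$, $h\le\log^3N$ and $g_0\in\{0,1\}$, this gives
\begin{equation}
\label{eq:count}
\sum_{g\ge g_0}A^gN^{-h}|\mathcal H(h,g)|\le C(h+1)^CN^{1-g_0}.
\end{equation}
Fixing the first mark divides the bound by $N$.
We also use that two vertices of a graph with cycle rank $g$ are joined by at most $2^g$ paths, since these lie in one coset of the cycle space over $\mathbb F_2$.

\begin{proof}[Proof of Lemma~\ref{lem:high}]
For labelings $c,c'$ with joint frequencies $a_{kl}$, let $\chi=K^2\sum_{k,l}(a_{kl}-K^{-2})^2$.
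Write $\phi'_{ij}=\phi(c'_i,c'_j)$, and let $\Pi$ be the projection of $\R^K$ orthogonal to the constants. Then
\[
\sum_{i,j}\phi_{ij}\phi'_{ij}=N^2K^2\|\Pi a\Pi\|_F^2\in[0,N^2\chi].
\]
Put $\varsigma=E_Qw_e^2\le\lambda^2/N$ and $\Psi(\zeta)=\prod_e(1+\zeta\varsigma\phi_e\phi'_e)$.
Fix $R>1$ with $R\lambda^2<1$.
The inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives
\[
\max_{|\zeta|\le R}|\Psi(\zeta)|\le C\exp(R\lambda^2N\chi/2).
\]
For independent uniform $c,c'$, each of the at most $(N+1)^{K^2}$ values of $a$ has probability at most $\exp(-N\KL(a\,\|\,\mathrm{unif}))$.
Fix $\delta>0$ so small that $\KL(a\,\|\,\mathrm{unif})\ge R\lambda^2\chi/2$ whenever $\chi\le\delta$.
Then
\begin{equation}
\label{eq:psi}
E_{c,c'}\Bigl[\one\{\chi\le\delta\}\max_{|\zeta|\le R}|\Psi(\zeta)|\Bigr]\le N^C,\qquad P_{c,c'}(\chi>\delta)\le e^{-N/C}.
\end{equation}

Let $L=E_cL_c$, and let $\omega(G)$ be the probability that two independent posterior samples have $\chi>\delta$.
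Under the block model $P$, two posterior samples have the same joint law as the true labeling and one sample $c'$.
If $c'$ is typical and $\chi>\delta$, then by \eqref{eq:table} one class of $c'$ has $|u_c|$ bounded below.
So \eqref{eq:tail} gives $E_P\,\omega\le\varepsilon^4$, where $\varepsilon=\exp(-\log^4N)$.
The event $\mathcal B=\{\omega>\varepsilon^2,\ L>\varepsilon\}$ therefore has $P(\mathcal B)\le\varepsilon^2$ and $Q(\mathcal B)\le\varepsilon$.

Let $X=E_c[f(c)(L_c-L_c^\flat)]$.
Write $X^2$ as an average over $c,c'$, and split it as $X_1+X_2$ according to whether $\chi\le\delta$ or $\chi>\delta$.
By orthogonality, $E_QL_cL_{c'}=\Psi(1)$, and $E_Q(L_c-L_c^\flat)(L_{c'}-L_{c'}^\flat)$ is the sum of the coefficients of $\Psi$ of degree above $n$.
Cauchy's estimate and \eqref{eq:psi} give
\[
E_Q[L^2(1-\omega)]\le N^C,\qquad |E_QX_1|\le N^CR^{-n}.
\]
Counting terms shows that $|L_c^\flat|\le\beta=\exp(C\log^3N)$.
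Since $0\le f\le1$, it follows that
\[
X_1\ge-2\beta L-\beta^2,\qquad X_2\le L^2\omega+X_3,
\]
where $X_3=E_{c,c'}[\one\{\chi>\delta\}(\beta L_c+\beta L_{c'}+\beta^2)]$ has $Q$-mean at most $3\beta^2e^{-N/C}$.
Outside $\mathcal B$ we have $L^2\omega\le\varepsilon^2+2\varepsilon^2L^2(1-\omega)$.
Thus
\[
E_Q[X^2\one_{\mathcal B^c}]\le N^CR^{-n}+2\beta P(\mathcal B)+\beta^2Q(\mathcal B)+\varepsilon^2N^C+3\beta^2e^{-N/C}.
\]
Also $E_Q[|X|\one_{\mathcal B}]\le P(\mathcal B)+\beta Q(\mathcal B)$.
Both bounds decay faster than any power of $N$, uniformly in $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
The diagonal of $M^\flat-L^\flat W$ is zero, so let $u\ne v$.
For an edge set $J$ put
\[
w^J=\prod_{e\in J}w_e,\qquad F(J)=E_c\prod_{e\in J}\phi_e,\qquad F_{uv}(J)=E_c\Bigl[\Phi_{uv}\prod_{e\in J}\phi_e\Bigr].
\]
Then $L^\flat=\sum_{|J|\le n}F(J)w^J$ and $M^\flat_{uv}=\sum_{|J|\le n}F_{uv}(J)w^J$.
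These coefficients have the following properties.
\begin{itemize}
\item They are nonnegative, because $\phi(k,l)$ is the sum of the nontrivial characters of $\mathbb Z_K$ evaluated at $k-l$.
\item $F(J)=0$ if $J$ has a leaf. $F_{uv}(J)=0$ if $J$ has a leaf other than $u,v$, or does not connect $u$ to $v$. To see this, average over the label of the leaf, or over cyclic shifts of the labels in the component of $u$.
\item If $J$ is the vertex-disjoint union of a $u$--$v$ path and a graph $J'$, then $F_{uv}(J)=F(J')$.
\item If $H$ has cycle rank $g$, then $\sum_{J\subseteq H}F(J)=E_c\prod_{e\in H}(1+\phi_e)=K^g$. In the same way $\sum_{J\subseteq H}F_{uv}(J)\le K^g$.
\end{itemize}
Expand $L^\flat W_{uv}$ over pairs $(J',\pi)$, with $J'$ leafless and $\pi$ a $u$--$v$ path.
By the third property, vertex-disjoint pairs with at most $n$ edges in total cancel against terms of $M^\flat_{uv}$.
Three families of terms remain:
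\begin{enumerate}
\item graphs $J$ in which the component of $u$ and $v$ is not a $u$--$v$ path;
\item pairs $(J',\pi)$ that share a vertex;
\item vertex-disjoint pairs $(J',\pi)$ with more than $n$ edges in total.
\end{enumerate}
In the first two families the component of $u$ contains a cycle.

Consider the second moment of the sum over one family.
Take two terms whose union $H$ has $h\le4n$ edges and cycle rank $g$.
The product of their monomials has mean zero unless every edge occurs at least twice.
In that case \eqref{eq:w} bounds the absolute mean by $\lambda^{D}N^{-h}$, where $D\ge2h$ is the total degree.
This is at most $\lambda^hN^{-h}$, and at most $\lambda^n\lambda^hN^{-h}$ in the third family.
The products of coefficients belonging to a given $H$ sum to at most $4(2K)^{2g}$.

The weight $(2K)^{2g}\lambda^hN^{-h}$ factors over the components of $H$.
Components other than that of $u$ and $v$ are leafless, so they contain cycles.
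By \eqref{eq:count} the total weight of such connected graphs is at most $C$, and so the total weight of all collections of them is at most $e^C$.
The weight of the component of $u$ and $v$, summed also over $u$ and $v$, is $O(1)$ in the first two families and $O(N)$ in the third.
Since $N\lambda^n\to0$, the second claim follows.
The first claim is the same calculation with no marked component.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
We work with all independent arrays that satisfy \eqref{eq:w}.
This class is closed under setting some entries to zero.
Write $\|\xi\|_p=(N^{-1}\sum_i|\xi_i|^p)^{1/p}$ for vectors, and $\|\cdot\|_{L^s}$ for moments of random variables.
Say that $\gamma>0$ is \emph{attained} if for every $\eta>0$ there is $C$ such that, for large $N$ and all such arrays,
\begin{equation}
\label{eq:attained}
\bigl\|\,\|W_\ell\|_{[m]}\bigr\|_{L^2}\le C\lambda^\ell e^{\gamma\ell}m^\eta\qquad(\ell\le n,\ m\ge1).
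\end{equation}
We show that some $\gamma$ is attained, and that $2\gamma/3$ is attained whenever $\gamma$ is.
Then some $\gamma<\log(1/\lambda)$ is attained, and summing over $\ell$ proves the lemma.

\emph{Step 1: row norms.}
For $j\le n$ let $a_i=(\sum_u(W_j)_{iu}^2)^{1/2}$ and $b_i=\sum_u|(W_j)_{iu}|$.
For each fixed even $s$,
\begin{equation}
\label{eq:rows}
\|a_i\|_{L^s}\le C(j+1)^C\lambda^j,\qquad \|b_i\|_{L^s}\le C(j+1)^C\kappa^j .
\end{equation}
Indeed, expand the $s$th power over $s$ paths starting at $i$.
If their union has $h$ edges, the term has absolute mean at most $\lambda^{sj}N^{-h}$ in the first case and $\kappa^{sj}N^{-h}$ in the second.
Mark the endpoints of the paths and apply \eqref{eq:count} with $A=2^s$ and the mark $i$ fixed.

By $|x_iy_u|\le(x_i^2+y_u^2)/2$ and H\"older's inequality,
\[
\|W_j\|_{[m]}\le\sup_{x\in\mathcal S_m}N^{-1}\sum_ib_ix_i^2\le\|b\|_r\,m^{2/r}
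\]
for every $r\ge2$.
So $\gamma=1+\log(\kappa/\lambda)$ is attained.
This bound also gives \eqref{eq:attained} for $\ell\le2$ and any $\gamma$.

\emph{Step 2: cutting the paths.}
Suppose $\gamma$ is attained and $\ell\ge3$.
Write $\ell=j+1+j'$ with $j,j'\le\ell/2$.
Color each pair of nodes red independently with probability $1/\ell$.
A given path has its $(j+1)$th edge red and no other with probability $\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(3\ell)$.
By convexity, at the cost of a factor $3\ell$, it suffices to fix the coloring and bound the matrix that sums over these paths only.

Let $w''$ be the red part of the array and $w'$ the rest, with path matrices $W''_\cdot$ and $W'_\cdot$.
The matrix to be bounded is $W'_jW''_1W'_{j'}-\mathcal E$, where $\mathcal E$ collects the terms whose two outer paths intersect.
Each term of $\mathcal E$ contains a cycle through its red edge.
Expand $E\|\mathcal E\|_F^2$, and mark the row index, the column index and the four ends of the two red edges.
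Then \eqref{eq:w} and \eqref{eq:count}, with $A=16$ and $g_0=1$, give
\begin{equation}
\label{eq:err}
E\|\mathcal E\|_F^2\le C\ell^C\lambda^{2\ell}.
\end{equation}

\emph{Step 3: chaining.}
It remains to bound the supremum over $x,y\in\mathcal S_m$ of
\[
N^{-1}\sum_{i\ne i'}w''_{ii'}\,\xi_i\zeta_{i'},\qquad \xi=W'_jx,\quad\zeta=W'_{j'}y .
\]
The array $w''$ is centered and independent of $w'$.
By symmetrization we may multiply its entries by independent random signs, losing a factor $2$ in $L^2$.
Now condition on $w$.
Let $D_i=\sum_{i'}(w''_{ii'})^2$; its moments are bounded by \eqref{eq:rows} with $j=1$.
Let $r>4$ be a large constant, define $p$ by $1/p+1/r=1/2$, and put $\|\xi\|_{p,D}=(N^{-1}\sum_iD_i|\xi_i|^p)^{1/p}$.
Apply H\"older's inequality with the weights $(w''_{ii'})^2/N$.
It shows that the increments of the signed process are sub-Gaussian for the distance
\[
CN^{-1/2}\bigl(U_j\|\zeta-\tilde\zeta\|_{r,D}+U_{j'}\|\xi-\tilde\xi\|_{r,D}\bigr),
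\qquad U_j=\sup_{x\in\mathcal S_m}\|W'_jx\|_{p,D}.
\]

We use two standard results \citep[Chapters 3 and 11]{lt}.
Dudley's inequality bounds the $L^2$ norm of the supremum of a sub-Gaussian process that vanishes at some point by $C\int_0^\infty(\log\mathcal N(s))^{1/2}ds$, where $\mathcal N(s)$ is the covering number at scale $s$.
The dual Sudakov inequality says that the Euclidean unit ball has $\log\mathcal N(s)\le C(E\|g\|)^2/s^2$ in any seminorm, where $g$ is a standard Gaussian vector.

Let $a,b$ be the row norms of $W'_j$, and put
\[
V_j=\sqrt r\,\|a\|_{r,D},\qquad \Delta_j=2m\sqrt r\,\|b\|_{r,D}\ge V_j .
\]
In the seminorm $x\mapsto\|W'_jx\|_{r,D}$, a standard Gaussian vector has mean norm at most $V_j$, and $\mathcal S_m$ has diameter at most $\Delta_j$.
So $\mathcal S_m$ has $\log\mathcal N(s)\le CNV_j^2/s^2$.
For $s<V_j$, refining a cover at scale $V_j$ by the volume bound gives $\log\mathcal N(s)\le CN\log(3V_j/s)$.
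The entropy integral is thus at most
\[
C\sqrt N\,V_j\bigl(1+\log(\Delta_j/V_j)\bigr)\le Cr\sqrt N\,V_j^{1-1/r}\Delta_j^{1/r}.
\]
Covering $\mathcal S_m\times\mathcal S_m$ by products, we find that the conditional $L^2$ norm of the supremum is at most
\begin{equation}
\label{eq:chain}
Cr\bigl(U_jV_{j'}^{1-1/r}\Delta_{j'}^{1/r}+U_{j'}V_j^{1-1/r}\Delta_j^{1/r}\bigr).
\end{equation}

\emph{Step 4: closing the induction.}
Let $\xi=W'_jx$ with $x\in\mathcal S_m$, so that $|\xi_i|\le mb_i$.
Let $\xi^\flat$ keep the coordinates of absolute value at most $M=m^2\kappa^{2j}\lambda^{-j}$.
Then
\[
\|\xi-\xi^\flat\|_2\le\|\xi\|_4^2/M\le\lambda^j\kappa^{-2j}\|b\|_4^2 .
\]
If $\|\xi^\flat\|_2>\lambda^j$, then both $x$ and $\xi^\flat/\|\xi^\flat\|_2$ lie in $\mathcal S_{m'}$, where $m'=m^2(\kappa/\lambda)^{2j}$.
In that case $\|\xi^\flat\|_2\le\|W'_j\|_{[m']}$.
Put $\Theta=m(\kappa/\lambda)^\ell$.
By \eqref{eq:attained} with $\eta=1/r$ and by \eqref{eq:rows}, the variable $U_j^\circ=\sup_{x\in\mathcal S_m}\|W'_jx\|_2$ satisfies
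\[
\|U_j^\circ\|_{L^2}\le C\ell^C\lambda^je^{\gamma j}\Theta^{2/r}.
\]
Since $1/p=(1-4/r)/2+1/r$, H\"older's inequality gives
\[
U_j\le(U_j^\circ)^{1-4/r}\,\bigl\|D^{1/p}(mb)^{4/r}\bigr\|_r .
\]
Insert this in \eqref{eq:chain} and take the $L^2$ norm over $w$.
Apply H\"older's inequality once more, with $U_j^\circ$ in $L^2$ and the product of the other factors in $L^{r/2}$, where \eqref{eq:rows} applies.
The second term of \eqref{eq:chain} is treated in the same way.
Together with \eqref{eq:err}, the result is
\[
\bigl\|\,\|W_\ell\|_{[m]}\bigr\|_{L^2}\le C\ell^C\lambda^{\ell}e^{\gamma\ell/2}\,\Theta^{7/r},
\]
with $C$ depending on $r$.
Choose $r$ so that $7/r\le\eta$ and $7\log(\kappa/\lambda)/r<\gamma/6$.
This proves \eqref{eq:attained} with $2\gamma/3$ in place of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $M=E_c[\Phi(c)L_c]=L\Sigma$, so that $E\|\Sigma\|_{[m]}=E_Q\|M\|_{[m]}$.
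Lemma~\ref{lem:high}, applied to $f=1$ and $f=\one\{c_u=c_v\}$, gives $E_Q\|M-M^\flat\|_F\le3/N$.
By Lemmas~\ref{lem:low} and~\ref{lem:paths} and the Cauchy--Schwarz inequality,
\[
E_Q\|M\|_{[m]}\le\frac3N+E_Q\|M^\flat-L^\flat W\|_F+E_Q\bigl[|L^\flat|\,\|W\|_{[m]}\bigr]\le Cm^\eta .
\]
For any $S=S(G)$ we have
\[
E|u_c(S)|^2=(K-1)N^{-2}E[\one_S^\top\Sigma\one_S]\le KN^{-1}E\|\Sigma\|_{[1]}\le C/N .
\]
If $S_1,\dots,S_K$ are the clusters of $\hat c$, then \eqref{eq:table} gives $\acc(\hat c)\le1/K+\sum_b|u_c(S_b)|$.
The last claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:freeze}}
\label{app:freeze}

Constants in this appendix may depend on $K$ and $B$.
The matching $\sigma_t$ depends only on the joint counts of $x^t$ and $z^{t-1}$ and on the tie-breaking.
So, given the past, the law of $y^t$ depends only on $z^{t-1}$ and is invariant under permutations within cells.

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
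We drop the superscript $t$ and write $Y=Y(x)$.

For (ii), note that the distance of $f$ from the uniform law is the same for $x$ and $y$.
Given $Y$, the values of $x$ on a cell inside class $k$ are a sample without replacement from that class.
The mean squared distance is therefore at most
\[
1/\nu+E\sum_b(Y_{kb}/n_k-1/K)^2\le C/\nu .
\]

For (i), let $Z_{akb}=\#\{i:z_i=a,\ c_i=k,\ x_i=b\}$, and define $R$ and $X$ by
\[
R_{kb}=\frac{Y_{kb}-n_k/K}{\sqrt N},\qquad \frac{Z_{akb}-n_{ak}/K}{\sqrt N}=\frac{R_{kb}}K+X_{akb}.
\]
Then $E|R|^2\le B$ and $\sum_bR_{kb}=0$.
The array $X$ lies in the space $\mathcal V$ of arrays whose sums over $a$ and over $b$ vanish.
The agreement achieved by a permutation $\sigma$ is $N/K+\sqrt N\sum_{k,b}X_{\sigma(b)kb}$.
For the maximizing $\sigma$ put
\[
\Gamma_{akl}=R_{k,\sigma^{-1}(l)}/K+X_{a,k,\sigma^{-1}(l)},
\]
so that $|\Gamma|\le|R|+|X|$. For a node $i$ in cell $(a,k)$,
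\begin{equation}
\label{eq:p}
p_i(l)=\frac1K+\frac{\sqrt N}{n_{ak}}\,E\Gamma_{akl}.
\end{equation}

Given $R$, the $K$ tables $Z_{\cdot k\cdot}$ are independent and hypergeometric.
We have $E[X_{akb}\mid R]=(\pi_{ak}-1/K)R_{kb}$, and the conditional variances are bounded.
Let $\mathcal G_{\pi,R}$ be the Gaussian law on $\mathcal V$ with this mean, independent blocks for different $k$, and covariance
\[
K^{-1}\bigl(\pi_{ak}\one\{a=a'\}-\pi_{ak}\pi_{a'k}\bigr)\bigl(K^{-1}\one\{b=b'\}-K^{-2}\bigr)
\]
within block $k$.
Since $\pi_{ak}\ge1/(2K)$, this law is uniformly nondegenerate on $\mathcal V$.
By the central limit theorem for tables with fixed margins, it is the limiting law of $X$ along any sequence on which $\pi$ and $R$ converge.

Distinct permutations define distinct linear functionals on $\mathcal V$.
So ties have Gaussian probability zero, and $\Gamma$ is almost everywhere continuous in $(R,X)$.
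Let $\bar\Gamma(\pi,R)$ be its mean under $\mathcal G_{\pi,R}$.
By compactness and uniform integrability, $E[\Gamma\mid R]=\bar\Gamma(\pi,R)+o(1)$, uniformly in $\pi$ and in bounded $R$.
Both sides are $O(1+|R|)$ and $E|R|^2\le B$. Hence
\[
E\Gamma=E\bar\Gamma(\pi,R)+o(1).
\]

Let $\pi^0$ have all entries $1/K$.
The law $\mathcal G_0=\mathcal G_{\pi^0,R}$ is centered and does not depend on $R$.
The means of $\mathcal G_{\pi,R}$ and $\mathcal G_0$ differ by at most $\mu|R|$, and their covariances by $O(\mu)$.
So their Hellinger distance is at most $C\mu(1+|R|)$, and the Cauchy--Schwarz inequality gives
\[
|\bar\Gamma(\pi,R)-\bar\Gamma(\pi^0,R)|\le C\mu(1+|R|)^2 .
\]

The law $\mathcal G_0$ is invariant under separate permutations of the indices $a$, $k$ and $b$.
Under it, $\sigma$ is therefore uniform, and the term involving $R$ has mean zero.
The mean of $X_{a,k,\sigma^{-1}(l)}$ depends only on whether $a=l$, and it sums to zero over $l$.
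Thus $\bar\Gamma(\pi^0,R)_{akl}=\alpha K^{-2}\phi(a,l)$ for a constant $\alpha$ that depends only on $K$.
It is positive, because $\sum_{a,k}\Gamma_{aka}$ is the maximum of centered Gaussian variables that are not all equal.
Since $N/n_{ak}=K^2+O(\mu)+o(1)$, \eqref{eq:p} gives (i).

Part (iii) follows from (i) when $\mu\le1/(2K)$.
Otherwise use (ii): on each cell $p_i=Ef$, so the sum in (iii) is bounded by a constant, which is $O(\mu^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:early}]
Write $\mu_t=\mu(z^t)$.
Fix an integer $s$, and let $I$ be a uniformly random set of $s$ nodes, independent of everything else.
For given $I$, take the relative entropy of the histories $(z_i^0,y_i^1,\dots,y_i^T)_{i\in I}$ with respect to $s$ independent reference chains.
Let $H_T$ be its average over $I$.
Then $H_0=0$, and the chain rule and convexity give
\[
H_T-H_{T-1}\le E\,\KL\Bigl(\operatorname{law}\bigl((y_i^T)_{i\in I}\mid z^{T-1},I\bigr)\,\Big\|\,\bigotimes_{i\in I}q_{z_i^{T-1}}\Bigr).
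\]
For large $N$ the product law gives each point mass at least $K^{-s}/2$.
Bound the relative entropy by the $\chi^2$ divergence and use Parseval's identity on $\mathbb Z_K^s$.
The result is at most twice the sum of squared differences between the Fourier coefficients of the two laws.

Characters involving one node contribute $K\sum_{i\in I}|p_i-q_{z_i}|^2$ to this sum.
By Lemma~\ref{lem:drift}(iii), the average over $I$ is at most $Cs(\mu_{T-1}^2+o(1))/N$.

Now take a character involving at least two nodes.
Its coefficient under the product law is $O(1/N)$.
Let $\nu_i$ be the size of the cell of $i$.
Given the empirical laws on the cells, the votes in $I$ are sampled without replacement.
Sampling with replacement changes their law in total variation by at most the sum of $1/\nu_i$ over pairs in $I$ that share a cell.
With replacement, the coefficient is the mean of a product of Fourier coefficients of the empirical laws.
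By Lemma~\ref{lem:drift}(ii) and Cauchy--Schwarz, it is at most $C(\nu_i\nu_j)^{-1/2}$ in modulus, for any two nodes $i,j$ involved.
So the true coefficient is at most $C\sum_{i\ne j\in I}(\nu_i\nu_j)^{-1/2}$.
Since $\sum_{i=1}^N1/\nu_i\le K^2$, its square has average $O(N^{-2})$ over $I$ when $s$ is fixed.
Therefore
\begin{equation}
\label{eq:entropy}
H_T\le\frac{Cs}N\sum_{t<T}\bigl(E\mu_t^2+o(1)\bigr),
\end{equation}
where the $o(1)$ may depend on $s$ but $C$ does not.

Conversely, fix $a$ and $k$, and let
\[
\zeta=\frac1s\sum_{i\in I}\one\{c_i=k\}\bigl(\one\{z_i^T=a\}-1/K\bigr).
\]
The label of a reference chain is uniform at every time, by symmetry.
So Hoeffding's inequality gives $E\exp(s\zeta^2)\le3$ for independent reference chains.
The variational formula for relative entropy then gives $sE\zeta^2\le H_T+\log3$ for the true process.
The average of $\zeta$ over $I$ is $(n_k/N)(\pi_{ak}-1/K)$, with $\pi$ computed from $z^T$.
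By Jensen's inequality, $E\mu_T^2\le C(H_T+1)/s$.

Combining this with \eqref{eq:entropy} and the discrete Gronwall inequality gives
\[
\max_{T\le\tau N}E\mu_T^2\le\bigl(C/s+o(1)\bigr)e^{C\tau}.
\]
Since $s$ is arbitrary, the left side tends to zero.
Then \eqref{eq:entropy} with $s=1$ gives $H_{\tau N}\to0$, and Pinsker's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
The \emph{lead} of a node is the number of votes for its current label minus the largest number for any other label.
Put $h=\alpha/\sqrt N$.
Suppose that, while the label of a node is $a$, its next vote has conditional law $p$ with
\begin{equation}
\label{eq:pull}
p(a)-p(l)\ge h\qquad\text{for all }l\ne a .
\end{equation}
Let $D_l$ be the number of votes for $a$ minus the number for $l$.
Its increments lie in $\{-1,0,1\}$ and have conditional mean at least $h$.
Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp(-hD_l)$ is a supermartingale as long as the label is $a$ and \eqref{eq:pull} holds.
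By the maximal inequality, the probability that some $D_l$ falls by $A\sqrt N$ during this period is at most $Ke^{-\alpha A}$.
If the initial lead is at least $A\sqrt N$, the label cannot change without such a fall.

The reference chain always satisfies \eqref{eq:pull}.
Consider any block of $N$ steps.
With uniform independent votes, the label held at the start of the block gains at least $2A\sqrt N$ on every other label with probability bounded below, by the central limit theorem.
The $\chi^2$ divergence of uniform votes from reference votes is $O(1/N)$ per step, and so is bounded over the block.
By Cauchy--Schwarz, the same event has conditional probability at least some $p_A>0$ under the reference chain.
Hence the reference lead at time $\tau N$ is below $A\sqrt N$ with probability at most $(1-p_A)^\tau+Ke^{-\alpha A}$.
By Lemma~\ref{lem:early}, the same holds for a random node of the true process, up to $o(1)$.

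By Lemma~\ref{lem:drift}(i), there is a constant $\delta>0$ such that \eqref{eq:pull} holds for all nodes whenever $\mu(z)\le\delta$ and $N$ is large.
Let $T_*$ be the first time $t\ge\tau N$ with $\mu_t>\delta$, or $\infty$ if there is none.
Let $F$ be the fraction of nodes whose label changes at some time in $(\tau N,T_*]$.
The two preceding paragraphs give
\[
EF\le(1-p_A)^\tau+2Ke^{-\alpha A}+o(1).
\]
If $T_*<\infty$, then $\delta<\mu_{\tau N}+CF$.
So
\[
P(T_*<\infty)\le\bigl(E\mu_{\tau N}+C\,EF\bigr)/\delta ,
\]
and $E\mu_{\tau N}\to0$ by Lemma~\ref{lem:early}.
The expected fraction of nodes that ever change label after time $\tau N$ is at most $EF+P(T_*<\infty)$.
Choosing $A$ large and then $\tau$ large makes this at most $\varepsilon$ for all large $N$.

It follows that $E\sup_{T\ge\tau N}\acc(z^T)\le E\acc(z^{\tau N})+\varepsilon$.
By Lemma~\ref{lem:early}, $\max_{T\le\tau N}E\acc(z^T)\to1/K$.
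Since $\varepsilon$ is arbitrary, the remaining claims follow.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abbe and Sandon(2018)]{abbe} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.}, 71, 2018.
\bibitem[Ahlswede et~al.(1976)]{agk} R.~Ahlswede, P.~G\'acs, and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrsch. Verw. Gebiete}, 34, 1976.
\bibitem[Aizenman et~al.(1987)]{alr} M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.}, 112, 1987.
\bibitem[Banks et~al.(2016)]{banks} J.~Banks, C.~Moore, J.~Neeman, and P.~Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In \emph{COLT}, 2016.
\bibitem[Brennecke et~al.(2022)]{brennecke} C.~Brennecke, A.~Schertzer, C.~Xu, and H.-T. Yau. The two point function of the SK model without external field at high temperature. arXiv:2212.14476, 2022.
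\bibitem[Chen et~al.(2022)]{chen} S.~Chen, S.~Liu, and Z.~Ma. Global and individualized community detection in inhomogeneous multilayer networks. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Decelle et~al.(2011)]{decelle} A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 84, 2011.
\bibitem[Dimitriadou et~al.(2002)]{dimitriadou} E.~Dimitriadou, A.~Weingessel, and K.~Hornik. A combination scheme for fuzzy clustering. \emph{Int. J. Pattern Recognit. Artif. Intell.}, 16, 2002.
\bibitem[Ding et~al.(2025)]{ding} J.~Ding, Y.~Hua, L.~Slot, and D.~Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024, 2025.
\bibitem[Efthymiou and Zampetakis(2026)]{efthymiou} C.~Efthymiou and K.~Zampetakis. On sampling diluted spin-glasses with unbounded interactions. arXiv:2603.22432, 2026.
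\bibitem[El~Alaoui and Gaitonde(2022)]{elalaoui} A.~El~Alaoui and J.~Gaitonde. Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. arXiv:2212.02445, 2022.
\bibitem[Freedman(1975)]{freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 1975.
\bibitem[Han et~al.(2015)]{han} Q.~Han, K.~S. Xu, and E.~M. Airoldi. Consistent estimation of dynamic and multi-layer block models. In \emph{ICML}, 2015. arXiv:1410.8597.
\bibitem[Holland et~al.(1983)]{holland} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt. Stochastic blockmodels: First steps. \emph{Social Networks}, 5, 1983.
\bibitem[Hopkins and Steurer(2017)]{hopkins} S.~B. Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. In \emph{FOCS}, 2017.
\bibitem[Jabin and Wang(2018)]{jabin} P.-E. Jabin and Z.~Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. \emph{Invent. Math.}, 214, 2018.
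\bibitem[Jain(2016)]{jain} B.~J. Jain. Condorcet's jury theorem for consensus clustering and its implications for diversity. arXiv:1604.07711, 2016.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lei et~al.(2023)]{lei} J.~Lei, A.~R. Zhang, and Z.~Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773, 2023.
\bibitem[Massouli\'e(2014)]{massoulie} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{STOC}, 2014.
\bibitem[Mossel et~al.(2015)]{mns15} E.~Mossel, J.~Neeman, and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem[Mossel et~al.(2018)]{mns18} E.~Mossel, J.~Neeman, and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 38, 2018.
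\bibitem[Mossel et~al.(2024)]{mss} E.~Mossel, A.~Sly, and Y.~Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.
\bibitem[Mukherjee et~al.(2017)]{mukherjee} S.~S. Mukherjee, P.~Sarkar, and P.~J. Bickel. Two provably consistent divide and conquer clustering algorithms for large networks. arXiv:1708.05573, 2017.
\bibitem[Paul and Chen(2020)]{paul} S.~Paul and Y.~Chen. Spectral and matrix factorization methods for consistent community detection in multi-layer networks. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Rudelson and Vershynin(2008)]{rv} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
\bibitem[Sohn and Wein(2025)]{sohn} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.
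\bibitem[Topchy et~al.(2004)]{topchy} A.~Topchy, M.~H.~C. Law, A.~K. Jain, and A.~Fred. Analysis of consensus partition in cluster ensemble. In \emph{ICDM}, 2004.
\end{thebibliography}

\end{document}
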